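\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\per}{per}

\title{Tuning objectives and AdapFail algorithms:\\
Random Walk Metropolis on log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
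\maketitle

\begin{abstract}
Adaptive MCMC algorithms are tuned with one-step statistics, such as the
acceptance rate or the expected squared jump distance, whereas Containment
concerns the total variation convergence time from the current state. We
relate the two for Random Walk Metropolis with Gaussian proposals and an
arbitrary log-concave target. If the acceptance rate is bounded below, then
the time needed to reach a fixed accuracy from a typical \emph{single state}
is the reciprocal of the smallest standardised mean squared jump over all
directions, up to dimension-free constants and a cubed logarithm. It follows
that a proposal covariance proportional to that of the target, scaled to
acceptance rate $0.234$, is within such a factor of the best Gaussian
proposal. We then classify the objectives given by the power means, of order
$p\le1$, of the eigenvalues of the standardised jump matrix. For algorithms
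that satisfy Diminishing Adaptation and stay bounded in probability,
optimising the objective rules out \texttt{AdapFail} on every log-concave
target if and only if $p<1/2$. The expected squared jump distance is the
case $p=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo (MCMC) algorithm returns dependent draws
$X_0,X_1,\dots$ whose law approaches a target $\pi$. One measure of its
quality is the lag $M$ at which the chain forgets its position, so that
\begin{equation}\label{eq:forget}
  \|\mathcal L(X_{n+M}\mid X_n)-\pi\|\le\varepsilon
\end{equation}
in total variation. This lag depends heavily on the tuning parameters.
Adaptive algorithms \cite{HST,AT} revise those parameters during the run, in
the hope of making it short.

Roberts and Rosenthal \cite{RR07} proved that an adaptive algorithm is
ergodic if it satisfies \emph{Diminishing Adaptation} and
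\emph{Containment}. The latter asks that the convergence time of the current
kernel, from the current state, be bounded in probability.
{\L}atuszy\'nski and Rosenthal \cite{LR} showed that, under Diminishing
Adaptation, Containment fails exactly when the adaptive algorithm's own
convergence time is not bounded in probability. They named these algorithms
\texttt{AdapFail}. Their example is a two-state chain, which becomes
\texttt{AdapFail} when its switching probability tends to $0$, and also when
it tends to $1$. The second limit is the one that maximises the size of the
jumps. So an algorithm may fail because it succeeds at its tuning objective.
This raises two questions: which objectives exclude such behaviour, and
which ones make the lag in \eqref{eq:forget} nearly as short as possible?

In practice the lag is not observed, and tuning relies on simpler
quantities. For Random Walk Metropolis the usual advice is to take the
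proposal covariance proportional to the target covariance, and to scale it
so that the acceptance rate is $0.234$. This advice comes from diffusion
limits for targets with a product structure \cite{RGG,RR01}. Another common
objective is the expected squared jump distance \cite{PG}. Since it can
neglect some directions, entropy terms \cite{TD} and worst-direction
criteria \cite{CLR,SH} have been proposed in its place.

Existing convergence bounds do not settle how these objectives relate to
\eqref{eq:forget}. For smooth and strongly log-concave targets, sharp bounds
in terms of the dimension are given in \cite{ALPW}, and the cost of learning
a preconditioner for contractive kernels is studied in \cite{HMN}. These
bounds involve a condition number. For general log-concave targets, the
conductance method \cite{KLS,LV}, together with Klartag's isoperimetric
bound \cite{Kl}, shows that the ball walk in isotropic position needs about
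$d^2$ steps from a \emph{warm start}, that is, from a law with bounded
density relative to $\pi$. But \eqref{eq:forget} and Containment concern a
start from one point. There the bound of Lee and Vempala \cite{LeeV}, which
holds for every point, is of order $d^2D$ accepted steps, where the diameter
$D$ of the support is at least of order $\sqrt d$.

Here we answer both questions for Gaussian proposals, arbitrary log-concave
targets on $\R^d$, and the objectives described below. No smoothness or
strong convexity is assumed. Let $J$ be the second moment matrix of one
stationary step, in coordinates where the target has identity covariance.
Let $j$ be its smallest eigenvalue. Let $T_\varepsilon$ be the first lag at
which \eqref{eq:forget} holds on average over a state drawn from $\pi$. Our
main result, Theorem~\ref{thm:main}, is that if the acceptance rate is at
least $a_0>0$ and $\varepsilon\le1/2$, then
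\begin{equation}\label{eq:intro}
  \frac1{256\,j}\;\le\;T_\varepsilon\;\le\;
  \frac{C(a_0,\varepsilon)}{j}\,\log^3\Big(2+\frac1j\Big).
\end{equation}
The constant depends on neither the target nor the dimension. Thus a
statistic of a single step determines the convergence time from a typical
state, up to logarithms. One consequence is that the usual advice is optimal
among Gaussian proposals, up to a factor of the same kind, for every
log-concave target (Theorem~\ref{thm:rule}).

We next consider maximising the power mean $(d^{-1}\tr J^p)^{1/p}$ over the
proposal covariance, for $-\infty\le p\le1$. For adaptive algorithms that
satisfy Diminishing Adaptation, stay bounded in probability and approach the
maximum, there are three cases (Theorems~\ref{thm:adaptive} and
\ref{thm:example}).
\begin{itemize}
\item If $p=-\infty$, Containment holds, and the convergence time at fixed
  accuracy is asymptotically optimal up to logarithms.
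\item If $-\infty<p<1/2$, Containment holds, but on some log-concave targets
  the maximiser loses a factor $d^{1/(1-2p)}$ or more, up to logarithms.
\item If $1/2\le p\le1$, there are log-concave targets on which every such
  algorithm is \texttt{AdapFail}.
\end{itemize}

The obstacle to \eqref{eq:intro} is that a log-concave law need not satisfy
a logarithmic Sobolev inequality, which is the usual tool for forgetting a
starting point quickly. We show that such an inequality does hold \emph{on
average}, with a small additive error, over any family of densities whose
mean is bounded. The laws of a stationary chain given its starting point
provide such a family.

Section~\ref{sec:objectives} defines the objectives and records their
elementary properties. Section~\ref{sec:lsi} proves the averaged inequality,
and Section~\ref{sec:main} proves \eqref{eq:intro}.
Section~\ref{sec:containment} treats adaptive algorithms.
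Section~\ref{sec:example} gives the example behind the negative statements.

\section{The class of jump objectives}\label{sec:objectives}

Throughout, $\pi$ is a log-concave probability density on $\R^d$ with
covariance matrix $\Gamma$. We take $\pi$ to vanish outside the interior
$\Omega$ of its support, and use the same symbol for a density and its
measure. We write $\gamma$ for the standard normal density on $\R^d$. For
measures $\|\cdot\|$ is the total variation norm, the supremum over sets.
For matrices it is the operator norm, and $\|\cdot\|_F$ is the Frobenius
norm. Symmetric matrices are ordered as quadratic forms. The letters $c,C$
denote positive constants, which are absolute unless we say otherwise.

For positive definite $\Sigma$, the kernel $P_\Sigma$ on $\Omega$ proposes
$x+\xi$ with $\xi\sim N(0,\Sigma)$, and accepts with probability
$\min\{1,\pi(x+\xi)/\pi(x)\}$. It is reversible with respect to $\pi$. As in
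\cite{RR07,LR}, let
\[
  M_\varepsilon(x,\Sigma):=\inf\{n\ge1:\|P_\Sigma^n(x,\cdot)-\pi\|\le\varepsilon\}.
\]

\begin{defi}
The \emph{typical convergence time} of $P_\Sigma$ is
\[
  T_\varepsilon(\Sigma):=\inf\{n\ge1:\beta_\Sigma(n)\le\varepsilon\},
  \qquad
  \beta_\Sigma(n):=\int\|P_\Sigma^n(x,\cdot)-\pi\|\,\pi(dx).
\]
The best value over all Gaussian proposals is
$T^*:=\inf_\Sigma T_{1/2}(\Sigma)$.
\end{defi}

\begin{remark}
The function $\beta_\Sigma$ is non-increasing. In stationarity,
$\beta_\Sigma(n)$ is the distance from the law of $(X_0,X_n)$ to
$\pi\otimes\pi$. By Markov's inequality,
$M_\varepsilon(x,\Sigma)\le T_{\varepsilon\delta}(\Sigma)$ for all $x$
outside a set of $\pi$-measure at most $\delta$.
\end{remark}

In stationarity, an increment $v$ is accepted with probability
\[
  A(v):=\int\min\{\pi(x),\pi(x+v)\}\,dx=1-\|\pi-\pi(\cdot+v)\|.
\]
The function $A$ is even and continuous, and it is log-concave by
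Pr\'ekopa's theorem.

\begin{defi}
For positive semidefinite $\Sigma$ and $\xi\sim N(0,\Sigma)$, put
\[
  a(\Sigma):=\E A(\xi),\qquad Q(\Sigma):=\E[\xi\xi^TA(\xi)],\qquad
  J(\Sigma):=\Gamma^{-1/2}Q(\Sigma)\Gamma^{-1/2}.
\]
These are the \emph{acceptance rate}, the \emph{jump matrix} and the
\emph{standardised jump matrix}. Let $j(\Sigma)$ be the smallest eigenvalue
of $J(\Sigma)$. The \emph{jump objective} of order $p\in[-\infty,1]$ is
$\Phi_p(J(\Sigma))$, where
\[
  \Phi_p(J):=(d^{-1}\tr J^p)^{1/p},\qquad \Phi_0(J):=(\det J)^{1/d},\qquad
  \Phi_{-\infty}(J):=\lambda_{\min}(J),
\]
and $\Phi_p(J):=0$ if $p\le0$ and $J$ is singular.
\end{defi}

\begin{remark}
The $\Phi_p$ are Kiefer's criteria from optimal design \cite{Ki}. They are
continuous, monotone in $J$ and in $p$, and homogeneous of degree one. The
quantity $d\,\Phi_1(J)$ is the expected squared jump distance in the
Mahalanobis norm. The functions $a$ and $J$ are continuous, and $a>0$. The
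quantities $T_\varepsilon$ and $a$, and the spectrum of $J$, are unchanged
by a linear change of variables. So we may assume either $\Gamma=I$ or, if
$\Sigma$ is definite, $\Sigma=I$.
\end{remark}

We use two standard facts about a real random variable $Y$ with a
log-concave density (see \cite[Section~5]{LV}). Its density is at most
$(\Var Y)^{-1/2}$, so that
\begin{equation}\label{eq:small}
  \PP\big(|Y-y|\le\tfrac18\sqrt{\Var Y}\big)\le\tfrac14
  \qquad\text{for all }y.
\end{equation}
If $Y$ is also symmetric, then $\E Y^2\le2(\E|Y|)^2$.

The sets $K_s:=\{\pi>s\}$, $s>0$, are bounded, open and convex. Let
$\mathbf n$ be the outer unit normal, let $\per(K_s)$ be the surface area,
and define
\[
  |v|_\pi:=\frac12\int_0^\infty\!\!\int_{\partial K_s}|\ip v{\mathbf n}|\,
  d\mathcal H^{d-1}ds,\qquad
  S(\Sigma):=\frac12\int_0^\infty\!\!\int_{\partial K_s}
  \sqrt{\mathbf n^T\Sigma\mathbf n}\;d\mathcal H^{d-1}ds.
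\]
For smooth $\pi$ we have $S(\Sigma)=\frac12\int|\Sigma^{1/2}\nabla\pi|\,dx$.
In general $S$ is monotone, $S(t^2\Sigma)=tS(\Sigma)$ for $t>0$, and
$\E|\xi|_\pi\le S(\Sigma)$ for $\xi\sim N(0,\Sigma)$.

\begin{lem}\label{lem:basic}
Let $\Sigma$ be positive semidefinite, $a=a(\Sigma)$ and $Q=Q(\Sigma)$. Then
\begin{itemize}
\item[(i)] $a^3\Sigma/8\le Q\le\Sigma$;
\item[(ii)] $S(Q)^2\le2a\log^2(1/a)\le2$;
\item[(iii)] $1-a\le S(\Sigma)\le4a^{-1}\log(1/a)$;
\item[(iv)] $\tr\Sigma\le36\,\|\Gamma\|\,S(\Sigma)^2$.
\end{itemize}
\end{lem}

\begin{proof}
We begin with an estimate that is classical for convex bodies \cite{Sch}:
\begin{equation}\label{eq:covariogram}
  1-|v|_\pi\le A(v)\le e^{-|v|_\pi}.
\end{equation}
For $v\ne0$ and $y\in v^\perp$, let $l(y,s)$ be the length of
$K_s\cap(y+\R v)$. For $t>0$,
\[
  \frac{1-A(tv)}t=\int_0^\infty\!\!\int_{v^\perp}\min\{l(y,s)/t,|v|\}\,dy\,ds.
\]
As $t\downarrow0$, the right side increases to
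\begin{equation}\label{eq:cauchy}
  |v|\int_{v^\perp}\sup_{r\in\R}\pi(y+rv)\,dy=|v|_\pi,
\end{equation}
where the equality is Cauchy's projection formula for each $K_s$. This gives
the lower bound in \eqref{eq:covariogram}. The function
$t\mapsto\log A(tv)$ is concave and finite near $0$, with right derivative
$-|v|_\pi$ at $0$. So $|v|_\pi$ is finite and the upper bound holds.

(i) Write $\ip u\xi=(u^T\Sigma u)^{1/2}Z$ with $Z$ standard normal. Since
$A\le1$ and $\PP(|Z|\le a/2)\le a/2$, we have
$a^3/8\le\E[Z^2A(\xi)]\le1$.

(ii) Let $\xi'$ have density $A/a$ with respect to $N(0,\Sigma)$. Its law is
symmetric and log-concave, so
$\sqrt{u^TQu}\le\sqrt{2a}\,\E|\ip u{\xi'}|$ for every $u$. By
\eqref{eq:covariogram} and Jensen's inequality,
\[
  S(Q)\le\sqrt{2a}\,\E|\xi'|_\pi\le\sqrt{2a}\,\E\log\frac1{A(\xi')}
  \le\sqrt{2a}\,\log\frac1a .
\]
The maximum of $2a\log^2(1/a)$ on $(0,1]$ is $8/e^2<2$.

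(iii) The lower bound follows from \eqref{eq:covariogram}, and the upper
bound from (i) and (ii).

(iv) The integral in \eqref{eq:cauchy} is at least the supremum of the
marginal density of $\pi$ in direction $v$. A density bounded by $b$ has
variance at least $1/(12b^2)$. Hence $|v|_\pi\ge|v|/\sqrt{12\|\Gamma\|}$.
Finally $\E|\xi|^4\le3(\tr\Sigma)^2$, so H\"older's inequality gives
$\E|\xi|\ge\sqrt{\tr\Sigma/3}$.
\end{proof}

\section{An averaged logarithmic Sobolev inequality}\label{sec:lsi}

For $f\ge0$ write $\Ent_\nu(f):=\nu(f\log f)-\nu(f)\log\nu(f)$. The
Poincar\'e constant of $\nu$ is the least $\kappa$ such that
$\Var_\nu f\le\kappa\int|\nabla f|^2d\nu$ for all Lipschitz $f$. We shall
use the theorem of Klartag \cite{Kl} that for every log-concave probability
density $\nu$ on $\R^d$,
\begin{equation}\label{eq:klartag}
  \kappa\le C\log(2d)\,\|\mathrm{Cov}(\nu)\|.
\end{equation}

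The next proof combines the evolution of gradients along the Langevin
diffusion, as in Helffer and Sj\"ostrand \cite{HS}, with two standard
consequences of convexity from \cite{BGL}.

\begin{prop}\label{prop:lsi}
Let $\nu$ be a log-concave probability density on $\R^d$ with Poincar\'e
constant $\kappa$. Let $(G_w)$ be a jointly measurable family of uniformly
bounded, uniformly Lipschitz functions on the interior of its support, and
let $\rho$ be a probability measure on the indices. Suppose that
$\int G_w(x)^2\rho(dw)\le B$ for $\nu$-almost every $x$. Then for every
$\tau\ge0$,
\[
  \int\Ent_\nu(G_w^2)\,\rho(dw)\;\le\;
  4\kappa(1+2\tau)\iint|\nabla G_w|^2\,d\nu\,\rho(dw)
  +\tfrac12Bd\,e^{-\tau}.
\]
\end{prop}

\begin{proof}
Suppose first that $\nu=e^{-V}$, where $V$ is smooth and convex on $\R^d$
and each of its derivatives of order at least two is bounded. Put
$H=\nabla^2V\ge0$. Let $Z_t^x$ solve
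\[
  dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dW_t,\qquad Z_0=x,
\]
with the same Brownian motion $W$ for all $x$. The semigroup $R_t$ of this
diffusion is $\nu$-reversible, with generator
$\mathcal G=\Delta-\ip{\nabla V}{\nabla}$.

\emph{Step 1: vector fields.} Let $v$ be a smooth vector field, bounded
together with its first two derivatives. Put
$\delta v=\operatorname{div}v-\ip{\nabla V}v$. Two integrations by parts
give
\[
  \int(\delta v)^2d\nu=\int\big[\tr((\nabla v)^2)+\ip{Hv}v\big]d\nu
  \le\int\big[\|\nabla v\|_F^2+\ip{Hv}v\big]d\nu=:\mathcal E(v).
\]
If $m$ is the mean of $\nu$ and $u$ is a unit vector, then
$\int\ip uv\,d\nu=-\int\ip u{x-m}\,\delta v\,d\nu$. Since
$\Var_\nu\ip ux\le\kappa$, we get $|\int v\,d\nu|^2\le\kappa\,\mathcal E(v)$.
Adding the Poincar\'e inequality for each coordinate of $v$ yields
\begin{equation}\label{eq:vector}
  \int|v|^2d\nu\le2\kappa\,\mathcal E(v).
\end{equation}

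\emph{Step 2: the derivative of the flow.} The Jacobian
$Y_t=\partial Z^x_t/\partial x$ solves $\dot Y_t=-H(Z^x_t)Y_t$ with $Y_0=I$.
Put $\Psi_t(x)=\E[Y_t^TY_t]$. By our assumption on $V$, this symmetric
matrix and its derivatives in $x$ are bounded on bounded time intervals. The
Markov property gives $\Psi_{t+s}(x)=\E[Y_s^T\Psi_t(Z_s^x)Y_s]$, and hence
\[
  \partial_t\Psi_t=\mathcal G\Psi_t-H\Psi_t-\Psi_tH,\qquad\Psi_0=I.
\]
Applying \eqref{eq:vector} to the columns of $\Psi_t$, we obtain
\[
  \frac12\frac d{dt}\int\|\Psi_t\|_F^2\,d\nu
  =-\int\big[\|\nabla\Psi_t\|_F^2+2\tr(\Psi_tH\Psi_t)\big]d\nu
  \le-\frac1{2\kappa}\int\|\Psi_t\|_F^2\,d\nu .
\]
Since $\tr\Psi_t\le\sqrt d\,\|\Psi_t\|_F$, it follows that
$\int\E\|Y_t\|_F^2\,d\nu\le d\,e^{-t/(2\kappa)}$. Now apply the Poincar\'e
inequality to the coordinates of $x\mapsto Z_t^x$, with $W$ fixed. This
gives
\begin{equation}\label{eq:sync}
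  \iint\E|Z_t^x-Z_t^y|^2\,\nu(dx)\nu(dy)\le2\kappa d\,e^{-t/(2\kappa)}.
\end{equation}

\emph{Step 3: entropy.} Convexity of $V$ implies the log-Harnack inequality
and the gradient bound \cite[Chapters 3 and 5]{BGL}:
\[
  \KL\big(R_s(x,\cdot)\,\|\,R_s(y,\cdot)\big)\le\frac{|x-y|^2}{4s},
  \qquad|\nabla R_sf|\le R_s|\nabla f|.
\]
Take $s=\kappa$, $t=2\kappa\tau$ and $T=s+t$, and put
$k(x)=\KL(R_T(x,\cdot)\|\nu)$. Relative entropy is jointly convex, so the
first inequality and \eqref{eq:sync} give
\begin{equation}\label{eq:info}
  \int k\,d\nu\le\frac1{4\kappa}\iint\E|Z_t^x-Z_t^y|^2\,\nu(dx)\nu(dy)
  \le\tfrac12d\,e^{-\tau}.
\end{equation}
Let $f$ be Lipschitz, and bounded away from $0$ and $\infty$. The gradient
bound and Cauchy--Schwarz give
$|\nabla R_rf|^2/R_rf\le R_r(|\nabla f|^2/f)$. Therefore
\[
  \Ent_\nu(f)-\Ent_\nu(R_Tf)
  =\int_0^T\!\!\int\frac{|\nabla R_rf|^2}{R_rf}\,d\nu\,dr
  \le T\int\frac{|\nabla f|^2}f\,d\nu.
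\]
By reversibility, $(R_Tf)\nu=\int f(x)R_T(x,\cdot)\,\nu(dx)$. Convexity of
relative entropy then gives $\Ent_\nu(R_Tf)\le\int fk\,d\nu$. Taking
$f=G_w^2+\epsilon$ and letting $\epsilon\downarrow0$, we find
\[
  \Ent_\nu(G_w^2)\le4T\int|\nabla G_w|^2d\nu+\int G_w^2\,k\,d\nu .
\]
Integrate over $w$ and use \eqref{eq:info}. This proves the result in the
smooth case.

\emph{Step 4: approximation.} For general $\nu$, extend each $G_w$ to the
closed support by continuity, and then to $\R^d$ by composing with the
nearest-point projection. The bound $\int G_w^2\,\rho(dw)\le B$ now holds
everywhere. The density $\nu_\sigma=\nu*N(0,\sigma^2I)$ is log-concave, with
Poincar\'e constant at most $\kappa+\sigma^2$. It has the smoothness assumed
above. Indeed, its potential is $|x|^2/(2\sigma^2)$ minus a log-Laplace
transform, whose derivatives of order at least two are fixed multiples of
cumulants of log-concave laws with covariance at most $\sigma^2I$. Apply the
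result to $\nu_\sigma$ and let $\sigma\downarrow0$. All integrands are
uniformly bounded and $\nu_\sigma\to\nu$ in total variation, so the
inequality passes to the limit.
\end{proof}

\begin{remark}
The left side of \eqref{eq:info} is the mutual information between $Z_0$ and
$Z_T$ in stationarity. Its exponential decay for strongly log-concave
targets is proved in \cite{LMW}. In \eqref{eq:info} the rate is governed by
the Poincar\'e constant alone.
\end{remark}

\section{The convergence time from a typical state}\label{sec:main}

A bound on the average acceptance rate does not prevent the chain from being
very sticky in places, for instance in the corners of a cube. The first
lemma removes such places while keeping log-concavity. The idea comes from
the treatment of local conductance in \cite{KLS,LV}. In both lemmas of this
section, $\Sigma=I$ and $P=P_I$.

\begin{lem}\label{lem:good}
For each $\eta\in(0,1)$ there is a log-concave function $\pi_\eta\le\pi$
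such that
\[
  \int\pi_\eta\,dx\ge1-\frac{3S(I)}{\sqrt{\log(1/\eta)}},
\]
and such that, whenever $\pi_\eta(x)>0$, the set
$K(x):=\{y:\pi(y)\ge\pi_\eta(x)\}$ satisfies
$\int_{K(x)}\gamma(y-x)\,dy\ge\eta$.
\end{lem}

\begin{proof}
Let $\ell(x,s)=\int_{K_s}\gamma(y-x)\,dy$ and
\[
  \pi_\eta(x)=\sup\{s>0:x\in K_s,\ \ell(x,s)\ge\eta\},\qquad\sup\emptyset=0.
\]
The function $(x,t)\mapsto\ell(x,e^{t})$ is log-concave by Pr\'ekopa's
theorem. So the set of $(x,t)$ with $x\in K_{e^t}$ and $\ell(x,e^t)\ge\eta$
is convex, and $\pi_\eta$ is log-concave. The claim about $K(x)$ follows on
letting $s\uparrow\pi_\eta(x)$.

To bound the mass, fix a non-empty $K=K_s$ and $r>0$. Put
$\chi(x)=\min\{1,\operatorname{dist}(x,K^c)/r\}$. Since $K$ is convex, the
set $K\cap\{\chi<1\}$ has volume at most $r\per(K)$. Hence
$\int|\nabla\chi|^2\le\per(K)/r$. Let $\ell_t$ be the convolution of
$\mathbf 1_K$ with $N(0,tI)$. As in the Donsker--Varadhan variational
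formula, the heat equation gives
\[
  \frac d{dt}\int\chi^2\log\ell_t
  =\frac12\int\big[\chi^2|\nabla\log\ell_t|^2
  -2\chi\ip{\nabla\chi}{\nabla\log\ell_t}\big]
  \ge-\frac12\int|\nabla\chi|^2 .
\]
On $K$, convexity implies that $\ell_t\uparrow1$ as $t\downarrow0$, and
$\ell_1$ is bounded below there. So
$\int\chi^2\log(1/\ell_1)\le\per(K)/(2r)$. The volume of
$\{x\in K:\ell(x,s)<\eta\}$ is therefore at most
\[
  \per(K)\Big(r+\frac1{2r\log(1/\eta)}\Big).
\]
Take $r=(2\log(1/\eta))^{-1/2}$ and integrate over $s$, using
$\int\per(K_s)\,ds=2S(I)$.
\end{proof}

The second lemma uses the overlap of proposals from nearby points, as in the
conductance method, but turns it into a pointwise bound on a gradient.

\begin{lem}\label{lem:lip}
Suppose $\int\pi_\eta\,dx\ge1/2$. Let $\nu$ be $\pi_\eta$ normalised, and
let $\Omega_\eta$ be the interior of its support. For Borel functions
$g,h:\Omega\to[0,b]$, define $u\ge0$ on $\Omega_\eta$ by
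\[
  u(x)^2=\frac2\eta\int_{K(x)}(g(x)-h(y))^2\gamma(y-x)\,dy .
\]
Then
\begin{equation}\label{eq:u}
  \int u^2d\nu\le\frac4\eta\iint(g(x)-h(y))^2\,\pi(dx)P(x,dy).
\end{equation}
Moreover, there is $G:\Omega_\eta\to[0,b]$, with Lipschitz constant bounded
in terms of $b$ and $\eta$, such that
\[
  |G-g|\le u\quad\text{and}\quad|\nabla G|\le4u/\eta
  \qquad\text{almost everywhere.}
\]
If $g$ and $h$ depend measurably on a parameter, then so does $G$.
\end{lem}

\begin{proof}
We have $\nu\le2\pi_\eta$ and
$\min\{\pi(x),\pi(y)\}\ge\pi_\eta(x)\mathbf 1_{K(x)}(y)$. This gives
\eqref{eq:u}.

Let $x,x'\in\Omega_\eta$ with $|x-x'|\le\eta$. The sets $K(x)$ and $K(x')$
are nested, and $\|N(x,I)-N(x',I)\|\le\eta/2$. So the measure
\[
  \min\{\gamma(y-x),\gamma(y-x')\}\,\mathbf 1_{K(x)\cap K(x')}(y)\,dy
\]
has mass at least $\eta/2$. Apply the triangle inequality in $L^2$ of this
measure to $g(x)-g(x')=(g(x)-h(y))-(g(x')-h(y))$. We obtain
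\begin{equation}\label{eq:pair}
  |g(x)-g(x')|\le u(x)+u(x').
\end{equation}

Put $\delta=\eta/2$ and
\[
  G_r(x)=\operatorname*{ess\,sup}_{x'\in\Omega_\eta,\ |x'-x|<r}(g-u)(x'),
  \qquad G(x)=\frac1\delta\int_0^\delta G_r(x)\,dr .
\]
By \eqref{eq:pair}, $G_r(x)\le g(x)+u(x)$ for $r\le\eta$. At each Lebesgue
point $x$ of $g-u$, we also have $G_r(x)\ge g(x)-u(x)$ for all $r>0$. Thus
$|G-g|\le u$ almost everywhere. If $|x'-x|=s\le\delta$, then
$G_r(x')\le G_{r+s}(x)$, and so
\[
  G(x')-G(x)\le\frac1\delta\int_0^s\big(G_{\delta+r}(x)-G_r(x)\big)\,dr .
\]
The integrand is at most the oscillation of $g-u$, which is bounded in terms
of $b$ and $\eta$. So $G$ is Lipschitz on the convex set $\Omega_\eta$. At a
Lebesgue point the integrand is at most $2u(x)$. If $G$ is also
differentiable there, then $|\nabla G(x)|\le2u(x)/\delta$. Truncating $G$ to
$[0,b]$ preserves these bounds. Measurability in a parameter holds because
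the essential supremum is a limit of $L^q$ norms, after adding a constant.
\end{proof}

\begin{thm}\label{thm:main}
Let $\pi$ be a log-concave probability density on $\R^d$, let $\Sigma$ be
positive definite, and put $j=j(\Sigma)$.
\begin{itemize}
\item[(i)] For every $\varepsilon\in(0,1/2]$, we have
  $T_\varepsilon(\Sigma)\ge1/(256j)$.
\item[(ii)] If $a(\Sigma)\ge a_0>0$, then for every $\varepsilon\in(0,1)$,
  \[
    T_\varepsilon(\Sigma)\le\frac Cj\,\log^3\Big(2+\frac1j\Big),
  \]
  where $C$ depends only on $a_0$ and $\varepsilon$.
\end{itemize}
\end{thm}

\begin{proof}
(i) This is the usual argument with a linear test function. Assume
$\Gamma=I$, run the chain in stationarity, and let $v$ be a unit eigenvector
of $J(\Sigma)$ for $j$. Since $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$, the
spectral theorem gives $\E\ip v{X_n-X_0}^2\le nj$. If
$\beta_\Sigma(n)\le1/2$, then \eqref{eq:small} shows that
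$|\ip v{X_n-X_0}|>1/8$ with probability at least $1/4$. Hence $nj\ge1/256$.

(ii) Assume $\Sigma=I$, and let $\Lambda=\|\Gamma\|$. In this proof, $C$ may
depend on $a_0$ and $\varepsilon$, while $C_0$ denotes absolute constants.
Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:sizes}
  \Lambda\le1/j,\qquad S(I)\le C,\qquad 1\le d\le C\Lambda .
\end{equation}
So it is enough to prove $T_\varepsilon\le C\Lambda\log^3(2+\Lambda)$. The
starting point is denoted by $w$, and $\E_w$ is integration over $w\sim\pi$.

\emph{Step 1: the first accepted move.} For $w,x\in\Omega$ let
\[
  p_w(x)=\frac{\gamma(x-w)}{\max\{\pi(x),\pi(w)\}},\qquad
  \alpha(w)=\int p_w\,d\pi .
\]
Then $P(w,\cdot)=(1-\alpha(w))\delta_w+p_w\pi$. By symmetry,
$\E_wp_w(x)=\alpha(x)\le1$. Lemma~\ref{lem:good} gives
$\alpha\ge\eta\pi_\eta/\pi$ for every $\eta$, so
\[
  \pi\{\alpha<\eta/2\}\le2\int(\pi-\pi_\eta)\,dx .
\]
We can therefore fix $\alpha_0>0$, depending only on $a_0$ and
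$\varepsilon$, with $\pi\{\alpha<\alpha_0\}\le\varepsilon/3$.

Split according to the time of the first accepted move. Reversibility and
the $L^1(\pi)$ contractivity of $P$ give
\[
  \|P^{2m}(w,\cdot)-\pi\|\le(1-\alpha(w))^m
  +\frac{\|P^mp_w-\alpha(w)\|_{L^1(\pi)}}{\alpha(w)} .
\]
Put $\theta=\varepsilon\alpha_0/100$. It suffices to show that
\begin{equation}\label{eq:goal}
  \E_w\|P^mp_w-\alpha(w)\|_{L^1(\pi)}\le33\,\theta
  \qquad\text{for }m\ge C\Lambda\log^3(2+\Lambda).
\end{equation}
Fix $\eta$, depending only on $a_0$ and $\varepsilon$, such that
$\int\pi_\eta\,dx\ge1-\theta$. Let $\nu$ be as in Lemma~\ref{lem:lip}. Since
$\nu\le2\pi$, we have $\mathrm{Cov}(\nu)\le2\Gamma$. By \eqref{eq:klartag}
and \eqref{eq:sizes}, its Poincar\'e constant satisfies
\begin{equation}\label{eq:kappa}
  \kappa\le C\Lambda\log(2+\Lambda).
\end{equation}

\emph{Step 2: truncation.} Put $f_{n,w}=P^n\min\{p_w,N\}$, with $N\ge e^2$
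to be chosen. Then
\begin{equation}\label{eq:f}
  0\le f_{n,w}\le N,\qquad\pi(f_{n,w})\le1,\qquad\E_wf_{n,w}(x)\le1 .
\end{equation}
We have $p_w(x)\le1/\pi(x)$. Splitting space at distance $R$ from the mean
of $\pi$, we get
\[
  \E_w\int(p_w-N)_+\,d\pi\le\pi\{x:\pi(x)<1/N\}
  \le\frac{d\Lambda}{R^2}+\frac{(2R)^d}N .
\]
Take $R^2=2d\Lambda/\theta$. By \eqref{eq:sizes}, we can make the right side
at most $\theta$ with
\begin{equation}\label{eq:N}
  \log N\le C\Lambda\log(2+\Lambda).
\end{equation}

\emph{Step 3: a time with small dissipation.} The ordinary entropy of
$f_{0,w}$ may be of order $\log N$, which is too large. We use instead a
functional of order $\log\log N$. Let $L(t)=\max\{2,\log t\}$, and define
$F$ and $\phi$ on $[0,\infty)$ by
\[
  F''(t)=\frac1{tL(t)},\quad F(1)=F'(1)=0,\qquad\phi(t)=\sqrt{t/L(t)} .
\]
Then $0\le F(t)\le1+t(1+\log\log N)$ on $[0,N]$. The function $\phi$ is an
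increasing bijection of $[0,\infty)$, and its inverse is Lipschitz on
bounded sets.

Let $s>0$, $t\ge0$ and $z=\max\{s,t\}$. Since $L$ is non-decreasing,
$|\phi(t)-\phi(s)|\le\phi(z)|t-s|/z$. Since $F''$ is decreasing,
\[
  F(t)-F(s)-F'(s)(t-s)\ge\frac{(t-s)^2}{2zL(z)}
  \ge\tfrac12(\phi(t)-\phi(s))^2 .
\]
Take $t=f_{n,w}(x)$ and $s=f_{n+1,w}(y)$, and integrate against
$\pi(dx)P(x,dy)$. By reversibility, $s$ is the conditional mean of $t$ given
$y$. So the linear term vanishes, and $t=0$ almost surely where $s=0$.
Writing
\[
  \mathcal D_n=\E_w\iint\big(\phi(f_{n,w}(x))-\phi(f_{n+1,w}(y))\big)^2
  \pi(dx)P(x,dy),
\]
we obtain $\mathcal D_n\le2\,\E_w[\pi(F(f_{n,w}))-\pi(F(f_{n+1,w}))]$. This
telescopes, so there is $n<m$ with
\begin{equation}\label{eq:D}
  \mathcal D_n\le\frac{2(2+\log\log N)}m\le\frac{C\log(2+\Lambda)}m .
\end{equation}

\emph{Step 4: the averaged inequality.} Fix this $n$, and put
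$f_w=f_{n,w}$, $g_w=\phi(f_w)$ and $h_w=\phi(f_{n+1,w})$. Let $u_w$ and
$G_w$ be given by Lemma~\ref{lem:lip}, with $b=\sqrt N$. By \eqref{eq:f},
both $\E_wg_w^2$ and $\E_wh_w^2$ are at most $1/2$ everywhere. Hence
$\E_wu_w^2\le2/\eta$, and $\E_wG_w^2\le5/\eta$ almost everywhere. Define
\[
  y_w=\Ent_\nu(G_w^2)+(\log N)\int u_w^2\,d\nu .
\]
Proposition~\ref{prop:lsi} and Lemma~\ref{lem:lip} give, for every
$\tau\ge0$,
\begin{equation}\label{eq:y}
  \E_wy_w\le C\big(\kappa(1+\tau)+\log N\big)\mathcal D_n+Cd\,e^{-\tau}.
\end{equation}

\emph{Step 5: return to total variation.} We claim that for each $w$ there
is $c_w\in[0,9]$ with
\begin{equation}\label{eq:L1}
  \int|f_w-c_w|\,d\nu\le C_0\sqrt{y_w}.
\end{equation}
We drop the index $w$. By \eqref{eq:f}, $\nu(f)\le2$, so if $y\ge1$ we can
take $c=0$. Suppose $y<1$. Then
\[
  q:=\|G\|_{L^2(\nu)}\le\|g\|_{L^2(\nu)}+\|u\|_{L^2(\nu)}\le2,
\]
and we take $c=\phi^{-1}(q)\le9$. We have $\Ent_\nu(G^2)=\int\psi\,d\nu$,
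where
\[
  \psi=G^2\log(G^2/q^2)-G^2+q^2\ge(G-q)^2
\]
(and $\psi=0$ if $q=0$). Choose an absolute constant $t_0\ge e^4$ such that
$\phi(t)\ge4t^{1/4}$ for $t\ge t_0$. At almost every point, one of three
cases applies.
\begin{itemize}
\item If $f\le t_0$, then $|f-c|\le C_0|g-q|\le C_0(\sqrt\psi+u)$.
\item If $f>t_0$ and $u\ge g/2$, then $|f-c|\le f=g^2\log f\le4u^2\log N$.
\item If $f>t_0$ and $u<g/2$, then $G\ge g/2$ and $G/q\ge f^{1/4}\ge e$. So
  $\psi\ge G^2\log(G/q)\ge f/16\ge|f-c|/16$.
\end{itemize}
Integrating gives $\int|f-c|\,d\nu\le C_0(\sqrt y+y)$, which proves
\eqref{eq:L1}.

Since $\pi_\eta\le\nu$, it follows that
\[
  \|f_w-\pi(f_w)\|_{L^1(\pi)}\le2\|f_w-c_w\|_{L^1(\pi)}
  \le C_0\sqrt{y_w}+2\int(f_w+9)(\pi-\pi_\eta)\,dx .
\]
By \eqref{eq:f}, the mean over $w$ of the last term is at most $20\theta$.
Undoing the truncation costs at most $2\theta$, and passing from time $n$ to
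time $m$ can only reduce the distance. So the left side of \eqref{eq:goal}
is at most
\[
  C_0\sqrt{\E_wy_w}+22\,\theta .
\]
Take $\tau=\log d+C_1$ in \eqref{eq:y}. By \eqref{eq:kappa}, \eqref{eq:N}
and \eqref{eq:D},
\[
  \E_wy_w\le\frac{C(1+C_1)\,\Lambda\log^3(2+\Lambda)}m+Ce^{-C_1}.
\]
Choosing first $C_1$ and then $m/(\Lambda\log^3(2+\Lambda))$ large, in terms
of $a_0$ and $\varepsilon$, proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The constant in (ii) that this proof produces grows very quickly as
$\varepsilon\to0$. The theorem concerns a fixed accuracy and a typical
starting state. It makes no claim about the worst starting state.
\end{remark}

\begin{remark}
Convergence time is distinguished in \cite{LR} from efficiency in the sense
of asymptotic variance \cite{Mi}. Let $V$ be the largest asymptotic variance
of a linear function with variance one under $\pi$. One such function has
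lag-one autocorrelation $1-j/2$, so Jensen's inequality in the spectral
representation gives $V\ge4/j-1$. Under the assumptions of (ii), therefore,
$T_\varepsilon\le C(1+V)\log^3(3+V)$.
\end{remark}

We can now identify the best convergence time, and show that the usual
tuning rule nearly attains it.

\begin{thm}\label{thm:rule}
Let $\pi$ be a log-concave probability density with covariance $\Gamma$.
\begin{itemize}
\item[(i)] $S(\Gamma)^2/512\le T^*\le C\,S(\Gamma)^2\log^3(2+S(\Gamma)^2)$.
\item[(ii)] Suppose that $\sigma^2\Gamma\le\Sigma\le b\sigma^2\Gamma$ for
  some $\sigma>0$ and $b\ge1$, and that $0<a_0\le a(\Sigma)\le1-a_0$. Then
  for $\varepsilon\in(0,1)$,
  \[
    T_\varepsilon(\Sigma)\le C\,bT^*\log^3(2+bT^*),
  \]
  where $C$ depends only on $a_0$ and $\varepsilon$.
\end{itemize}
\end{thm}

\begin{proof}
For any $\Sigma$ we have $Q(\Sigma)\ge j(\Sigma)\Gamma$. So
Lemma~\ref{lem:basic}(ii) gives $j(\Sigma)S(\Gamma)^2\le2$, and
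Theorem~\ref{thm:main}(i) gives the lower bound on $T^*$.

Under the assumptions of (ii), Lemma~\ref{lem:basic} gives
$a_0\le S(\Sigma)\le\sigma\sqrt b\,S(\Gamma)$ and
$j(\Sigma)\ge a_0^3\sigma^2/8$. Hence
$1/j(\Sigma)\le8a_0^{-5}b\,S(\Gamma)^2$. Theorem~\ref{thm:main}(ii) and the
lower bound on $T^*$ now prove (ii). By Lemma~\ref{lem:basic}(iii) and
continuity, $a(\sigma^2\Gamma)$ takes every value in $(0,1)$. Applying the
same estimate with $a(\sigma^2\Gamma)=1/2$ gives the upper bound in (i).
\end{proof}

\begin{remark}
For a Gaussian target $S(\Gamma)^2$ is of order $d$, and for the uniform law
on a cube it equals $d^2/12$. For the uniform law on any convex body with
$\Gamma=I$, the number $2S(\Gamma)$ is the ratio of surface area to volume.
This is at most $d$, because such a body contains a unit ball. So
$T^*\le Cd^2\log^3(2d)$ for all convex bodies. Up to logarithms, this is the
order of the classical bound from a warm start.
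\end{remark}

\section{Relation to the Containment condition}\label{sec:containment}

Let $\Phi_p^*$ be the supremum of $\Phi_p(J(\Sigma))$ over positive
semidefinite $\Sigma$. By continuity, it is also the supremum over positive
definite $\Sigma$. It is positive. It is also finite, because
Lemma~\ref{lem:basic}(ii) and (iv), applied with $\Gamma=I$, give
\begin{equation}\label{eq:trace}
  \tr J(\Sigma)\le72 .
\end{equation}
Let $\cK_p$ be the set of positive semidefinite $\Sigma$ with
$\Phi_p(J(\Sigma))\ge\Phi_p^*/2$.

\begin{prop}\label{prop:max}
Let $\pi$ be log-concave and $p\in[-\infty,1]$.
\begin{itemize}
\item[(i)] On $\cK_p$ the acceptance rate is bounded below by an absolute
  constant. The set $\cK_p$ is compact, so $\Phi_p^*$ is attained.
\item[(ii)] If $p<1/2$, every maximiser is positive definite.
\item[(iii)] If $p<0$ and $\Sigma\in\cK_p$, then
  $T_\varepsilon(\Sigma)\le CR\log^3(2+R)$, where $R=d^{1/|p|}T^*$ and $C$
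  depends only on $\varepsilon$. For $p=-\infty$ this means $R=T^*$.
\end{itemize}
\end{prop}

\begin{proof}
Assume $\Gamma=I$. For $\Sigma\in\cK_p$, write $J=J(\Sigma)\ne0$ and
$a=a(\Sigma)$.

(i) We use the jump matrix itself as a new proposal covariance. The matrix
$\Sigma'=J/(4S(J)^2)$ has $S(\Sigma')=1/2$. By Lemma~\ref{lem:basic},
$a(\Sigma')\ge1/2$ and $J(\Sigma')\ge J/(256S(J)^2)$. As $\Sigma\in\cK_p$,
this forces $S(J)^2\ge1/512$. Hence $2a\log^2(1/a)\ge1/512$, which bounds
$a$ below. Lemma~\ref{lem:basic}(iii) and (iv) then show that the closed set
$\cK_p$ is bounded.

(ii) If $\Sigma$ is singular then so is $J$, which settles $p\le0$. Let
$0<p<1/2$, and suppose $\Sigma v=0$ for a unit vector $v$. Let
$\xi\sim N(0,\Sigma)$, and let $Z$ be an independent standard normal
variable. The triangle inequality for total variation and
\eqref{eq:covariogram} give
\[
  A(\xi+\sigma Zv)\ge\big(A(\xi)-\sigma|Z|\,|v|_\pi\big)_+ .
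\]
The right side is even in $Z$, so it produces no cross terms in the jump
matrix. Using also $\Sigma\le8J/a^3$, we find for small $\sigma>0$ that
\[
  J(\Sigma+\sigma^2vv^T)\ge(1-C'\sigma)J+\tfrac12a\sigma^2vv^T,
\]
where $C'$ does not depend on $\sigma$. Since $Jv=0$, the trace of the
$p$th power of the right side is
$(1-C'\sigma)^p\tr J^p+(a/2)^p\sigma^{2p}$. As $2p<1$, this exceeds
$\tr J^p$ for small $\sigma$. So $\Sigma$ is not a maximiser.

(iii) For $p<0$ we have $\lambda_{\min}\le\Phi_p\le d^{1/|p|}\lambda_{\min}$.
Theorem~\ref{thm:main}(i) gives $\Phi_p^*\ge1/(256T^*)$, and so
$1/j(\Sigma)\le512R$. Now apply (i) and Theorem~\ref{thm:main}(ii).
\end{proof}

An adaptive algorithm is a process $(X_n,\Sigma_n)$, with $X_0\in\Omega$ and
$\Sigma_n$ positive definite, in which the law of $X_{n+1}$ given the
history up to time $n$ is $P_{\Sigma_n}(X_n,\cdot)$. It satisfies
\emph{Diminishing Adaptation} if
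\[
  D_n:=\sup_x\|P_{\Sigma_{n+1}}(x,\cdot)-P_{\Sigma_n}(x,\cdot)\|\to0
  \quad\text{in probability.}
\]
It satisfies \emph{Containment} if the sequence
$M_\varepsilon(X_n,\Sigma_n)$ is bounded in probability for each
$\varepsilon>0$. Under Diminishing Adaptation, Containment implies
ergodicity \cite{RR07}, and it fails if and only if the algorithm is
\texttt{AdapFail} \cite{LR}.

\begin{defi}
An adaptive algorithm \emph{optimises} $\Phi_p$ if
$\Phi_p(J(\Sigma_n))\to\Phi_p^*$ in probability.
\end{defi}

\begin{thm}\label{thm:adaptive}
Let $\pi$ be log-concave. Consider an adaptive algorithm that satisfies
Diminishing Adaptation, and for which $(X_n)$ is bounded in probability.
\begin{itemize}
\item[(i)] If it optimises $\Phi_p$ for some $p<1/2$, then it satisfies
  Containment. Hence it is ergodic and is not \texttt{AdapFail}.
\item[(ii)] Suppose that it optimises $\Phi_{-\infty}$, or that
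  $\Sigma_n\to\sigma^2\Gamma$ in probability, where
  $a(\sigma^2\Gamma)=0.234$. Then it satisfies Containment, and for all
  $\varepsilon,\delta\in(0,1)$,
  \[
    \limsup_{n\to\infty}\PP\big(M_\varepsilon(X_n,\Sigma_n)
    >C\,T^*\log^3(2+T^*)\big)\le\delta,
  \]
  where $C$ depends only on $\varepsilon$ and $\delta$.
\end{itemize}
\end{thm}

\begin{proof}
In each case there is a compact set $\cK$ of positive definite matrices with
$\PP(\Sigma_n\in\cK)\to1$. In (i), Proposition~\ref{prop:max} lets us take a
small neighbourhood of the set of maximisers. In (ii), take $\cK_{-\infty}$,
or a neighbourhood of $\sigma^2\Gamma$ on which Theorem~\ref{thm:rule}(ii)
applies with $b=2$ and $a_0=1/5$. The functions $a$ and $j$ are bounded
below on $\cK$. So Theorem~\ref{thm:main} gives
$\sup_{\Sigma\in\cK}\beta_\Sigma(m)\to0$.

Fix $R$, and consider $\Sigma\in\cK$ and $x\in\Omega$ with $|x|\le R$. A
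proposal $y$ is accepted with probability at least $\pi(y)/\sup\pi$. So the
acceptance probability from $x$ is at least some $\alpha_R>0$. The law of
the first accepted point therefore has density at most $\zeta$, for one
integrable function $\zeta$ on $\Omega$. For every $N$,
\[
  \|P_\Sigma^{2m}(x,\cdot)-\pi\|\le(1-\alpha_R)^m
  +\int_\Omega(\zeta-N\pi)_+\,dy+N\beta_\Sigma(m).
\]
Thus the convergence is uniform over these $x$ and $\Sigma$. In particular
$M_\varepsilon$ is always finite. Since $(X_n)$ is bounded in probability,
Containment follows.

For the bound in (ii), let
$T=\sup_{\Sigma\in\cK}T_{\varepsilon\delta}(\Sigma)$. It has the required
size, by Proposition~\ref{prop:max}(iii) or Theorem~\ref{thm:rule}(ii). Put
$\Delta(x,\Sigma)=\|P_\Sigma^T(x,\cdot)-\pi\|$, and fix $m$. Then
\[
  |\Delta(X_n,\Sigma_n)-\Delta(X_n,\Sigma_{n-m})|\le T\sum_{k=n-m}^{n-1}D_k .
\]
As in \cite{RR07}, couple the algorithm from time $n-m$ with the Markov
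chain that has kernel $P_{\Sigma_{n-m}}$. They disagree by time $n$ with
probability at most $m\sum_{k=n-m}^{n-1}\E D_k$, which tends to $0$. Hence
\[
  \limsup_n\E\Delta(X_n,\Sigma_n)\le\limsup_n\E\beta_{\Sigma_n}(T)
  +\limsup_n\E\|P_{\Sigma_n}^m(X_n,\cdot)-\pi\| .
\]
The first term is at most $\varepsilon\delta$. The second tends to $0$ as
$m\to\infty$, by Containment. Markov's inequality completes the proof.
\end{proof}

\begin{remark}
Boundedness of $(X_n)$ in probability is necessary for ergodicity, and is
automatic when $\pi$ has bounded support. The theorem describes what follows
once the adaptation achieves its aim. Whether a particular stochastic
approximation scheme achieves it is a separate question.
\end{remark}

\section{A product example}\label{sec:example}

One family of targets shows that the threshold $1/2$ in
Theorem~\ref{thm:adaptive}(i) is sharp. It also shows that no fixed finite
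$p$ is optimal up to logarithms.

\begin{example}\label{ex:product}
Let $k\ge1$ and $d=k+k^2$. Under $\pi$ the coordinates are independent. The
first $k$ are uniform on $(-\sqrt3,\sqrt3)$, and the others are standard
normal. This target is log-concave with $\Gamma=I$. In particular
$d\,\Phi_1(J)$ is the ordinary Euclidean expected squared jump distance.
\end{example}

\begin{thm}\label{thm:example}
For the target of Example~\ref{ex:product}, $T^*\le Cd\log^3(2d)$, and the
following hold.
\begin{itemize}
\item[(i)] If $-\infty<p<1/2$, every maximiser $\Sigma$ of $\Phi_p\circ J$
  satisfies
  \[
    T_{1/2}(\Sigma)\ge c_p\,d^{\,1+1/(1-2p)},
  \]
  where $c_p>0$ depends only on $p$.
\item[(ii)] If $1/2\le p\le1$ and $k$ exceeds an absolute constant, every
  maximiser is singular. For every adaptive algorithm that optimises
  $\Phi_p$, we have $M_{1/2}(X_n,\Sigma_n)\to\infty$ in probability. If the
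  algorithm satisfies Diminishing Adaptation, it is therefore
  \texttt{AdapFail}.
\end{itemize}
\end{thm}

\begin{proof}
Write $v'$ for the last $k^2$ coordinates of $v$. Then
\begin{equation}\label{eq:Aprod}
  A(v)=\big(1-\|N(0,I)-N(v',I)\|\big)
  \prod_{i=1}^k\Big(1-\frac{|v_i|}{\sqrt{12}}\Big)_+ .
\end{equation}
So $1-a(\sigma^2I)\le C\sigma\sqrt d$. Taking $\sigma^2=c/d$ gives
$a\ge1/2$, and then $J\ge\sigma^2I/64$ by Lemma~\ref{lem:basic}(i).
Theorem~\ref{thm:main} now gives the bound on $T^*$. Together with
\eqref{eq:trace}, we also get
\begin{equation}\label{eq:Phistar}
  c/d\le\Phi_p^*\le72/d\qquad\text{for all }p\le1 .
\end{equation}

Let $p$ be finite, and suppose that $\Sigma$ is a positive definite
maximiser. Put $J=J(\Sigma)$. We shrink one uniform coordinate $i\le k$ of
the proposal. Let $D=I-\tau e_ie_i^T$ with $0<\tau<1$. By \eqref{eq:Aprod},
\[
  A(Dv)\ge A(v)\big(1+\tau|v_i|/\sqrt{12}\big).
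\]
Let $\xi'$ be the accepted increment, as in the proof of
Lemma~\ref{lem:basic}(ii). Applying \eqref{eq:small} to both $\ip u{\xi'}$
and $\xi'_i$ gives
\[
  \E\big[\ip u{\xi'}^2|\xi'_i|\big]
  \ge2^{-10}\,\E\big[\ip u{\xi'}^2\big]\,\big(\E[(\xi'_i)^2]\big)^{1/2}.
\]
Also $\E[(\xi_i')^2]=J_{ii}/a(\Sigma)\ge J_{ii}$. Consequently
\[
  J(D\Sigma D)\ge\big(1+c\tau\sqrt{J_{ii}}\big)\,DJD .
\]
The derivative of $\log\Phi_p(DJD)$ at $\tau=0$ is $-2(J^p)_{ii}/\tr J^p$,
also when $p=0$. Since $\Sigma$ is a maximiser, it follows that
\begin{equation}\label{eq:first}
  \sqrt{J_{ii}}\le C\,\frac{(J^p)_{ii}}{\tr J^p}\qquad(i\le k).
\end{equation}

If $p\ge0$, let $y=\min_{i\le k}J_{ii}$, and note that
$(J^p)_{ii}\le J_{ii}^p$ by concavity. If $p<0$, let $y=j(\Sigma)$, and note
that $J_{ii}\ge y$ and $(J^p)_{ii}\le y^p$. In both cases
$j(\Sigma)\le y\le72/k$, by \eqref{eq:trace}. Moreover
$\tr J^p=d\,(\Phi_p^*)^p$. So \eqref{eq:Phistar} and \eqref{eq:first} give
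\begin{equation}\label{eq:ybound}
  y^{1/2-p}\le C_p\,d^{\,p-1},
\end{equation}
where $C_p$ depends only on $p$, and is absolute for $0\le p\le1$.

If $p<1/2$, all maximisers are positive definite by
Proposition~\ref{prop:max}. Then \eqref{eq:ybound} gives
$j(\Sigma)\le C_p'\,d^{-1-1/(1-2p)}$, and Theorem~\ref{thm:main}(i) proves
(i).

If $1/2\le p\le1$, then \eqref{eq:ybound} and $y\le72/k$ give
$k^{p-1/2}d^{1-p}\le C$. The left side is at least $\sqrt k$. So for large
$k$ there is no positive definite maximiser. Since $\cK_p$ is compact, every
algorithm that optimises $\Phi_p$ has $\lambda_{\min}(\Sigma_n)\to0$ in
probability.

Finally, let $\Sigma$ be any positive definite matrix, and let $v$ be a unit
eigenvector for its smallest eigenvalue $\lambda$. In $m$ steps of
$P_\Sigma$, from any $x$, the mean absolute displacement in direction $v$ is
at most $m\sqrt\lambda$. By \eqref{eq:small} and Markov's inequality,
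\[
  \|P_\Sigma^m(x,\cdot)-\pi\|\ge\tfrac34-8m\sqrt\lambda .
\]
Thus $M_{1/2}(x,\Sigma)\ge1/(32\sqrt\lambda)$ for every $x$, which proves
(ii).
\end{proof}

\begin{remark}
There are algorithms as in (ii) that meet both standing assumptions of
Theorem~\ref{thm:adaptive}. Take $\Sigma_n=\Sigma+I/(n+1)$, where $\Sigma$
is a maximiser. Then $\Sigma_{n+1}\le\Sigma_n\le\frac{n+2}{n+1}\Sigma_{n+1}$,
which gives Diminishing Adaptation. The first accepted point has a law that
is absolutely continuous with respect to $\pi$, and each kernel preserves
domination by a multiple of $\pi$. So $(X_n)$ is bounded in probability.
\end{remark}

\end{document}
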